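# Finite-time stochastic control with an unknown input matrix: Universal memoryless feedback, control time and energy consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-time noise controller of Peng and Zhou acts in the radial direction, so the input matrix must be known in order to apply it. We remove this requirement for input matrices that are square, invertible, time-independent and locally Lipschitz in the state. Our controllers are continuous, memoryless and time-invariant, and they act through Itô noise alone. When bounds on the plant are known, one Brownian motion suffices. The gain threshold is then unchanged, and the mean control time and energy are within a factor $1+\varepsilon$ of the worst-case optimum for the same noise amplitude and a known input matrix. With $n$ Brownian motions, a single feedback on $\mathbb R^n$ stabilizes all fully actuated plants of polynomial growth, in a mean time bounded independently of the initial state. Used as a static output feedback, the same law exponentially stabilizes, almost surely and in every moment of order below one, all minimum-phase linear systems with $n$ inputs, $n$ outputs and relative degree one. No continuous, time-invariant, finite-dimensional deterministic controller makes one equilibrium asymptotically stable for all these plants. These are existence results: the feedbacks oscillate on very fine spatial scales.

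**Keywords:** finite-time, stochastic control, unknown input matrix, universal stabilization, control time and energy consumption

## 1. Introduction

Multiplicative noise can stabilize an unstable equilibrium (see [1, 2, 3]). Building on the deterministic scheme of [4], Peng and Zhou [5] showed that it can do so in finite time. Their controller is a radial noise of amplitude $k\max\{\|x\|,\|x\|^\alpha\}$. It succeeds when $k>\sqrt{2L}$, where $L$ is a one-sided Lipschitz constant of the drift, and they bound its mean time and energy. They also compare it numerically with deterministic control, and they ask for stochastic finite-time controllers that tolerate unknown parameters and unmodeled dynamics.

A remark in [5] suggests where noise has a structural advantage: the controls $u\,dB_t$ and $-u\,dB_t$ have the same effect in law. An unknown sign of the input gain is therefore harmless. In deterministic control this sign is a classical difficulty, which Nussbaum [6] overcame with an adaptive gain. Adaptive and switching controllers for multivariable systems followed (see [7, 8] and the survey [9]). Memoryless alternatives depend explicitly on time. They include funnel control [10], which for linear plants requires a sign-definite gain matrix, and extremum seeking [11], which gives semiglobal practical stability. Noise has also been used to remove topological obstructions for known plants (see [12, 13]).

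Sign symmetry does not handle an unknown input *matrix*. A quarter turn makes radial noise tangential, and tangential noise drives the state outward. Isotropic noise does not help, because Brownian motion misses points in dimension two and higher. This raises the question of whether a fixed function of the state, with no clock and no internal variable, can stabilize a plant without knowing in which directions its actuators push.

We answer this question affirmatively for square invertible input matrices.

- Under known bounds on the plant, only the direction of the controller in [5] needs to be changed. In the worst case, ignorance of the input matrix costs an arbitrarily small fraction of the time and energy (Theorem 1).
- Under polynomial growth with unknown constants, one feedback driven by $n$ Brownian motions stabilizes every plant in finite time (Theorem 2).
- The same feedback exponentially stabilizes the classical minimum-phase, relative-degree-one class of universal adaptive control, in arbitrary state dimension, using only the output (Theorem 3).

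To our knowledge, no memoryless time-invariant controller was previously known for these multivariable classes.

The mechanism is that a diffusion accumulates where its noise vanishes. We let the commanded direction oscillate rapidly as a function of $x/\|x\|$. The angular motion is then captured near points where the actual noise is radial, and such points are available for every admissible input matrix. The underlying intuition appears in Ashby's homeostat [14] and in the low-rattling principle [15]. Our proof uses the correctors of periodic homogenization [16], duality with occupation measures [17] and Hopf's barrier. The new step is a single direction field that aligns the noise for a whole family of matrices (Proposition 2).

Section 2 sets up the model. Section 3 states the theorems and applies them to synchronization. Section 4 gives the deterministic obstruction. Section 5 contains the proofs, and Section 6 discusses limitations.

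**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb R^n_*=\mathbb R^n\setminus\{0\}$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $x\neq0$ we write $r=\|x\|$, $\theta=x/r$ and $P=I-\theta\theta^\top$. For a symmetric matrix $Q$, put $Q[v]=v^\top Qv$. The relation $\asymp$ means that the ratio of the two sides lies between positive constants. Unnamed positive constants $c,C$ may change from line to line. We fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Stochastic integrals are Itô integrals, $\mathscr L$ is the generator, and initial states are deterministic.

## 2. Model Formulation

Consider
$$
dx_t=f(t,x_t)\,dt+G(x_t)\,u(x_t)\,dB_t,\qquad x_t\in\mathbb R^n. \tag{1}
$$
Neither the drift $f$ nor the $n\times n$ matrix $G$ is known to the controller. The feedback $u$ is a vector when $B$ is scalar, and an $n\times n$ matrix when $B$ is $n$-dimensional.

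**Condition 1** (Regularity). The drift $f$ is continuous and locally Lipschitz in $x$, locally uniformly in $t$, with $f(t,0)=0$. The matrix $G$ is locally Lipschitz and everywhere invertible.

We combine this with one of two growth conditions.

**Condition 2** (Known bounds). A number $L\ge0$ and a continuous nondecreasing function $\Lambda(r)\ge\max\{1,Lr\}$ are given. We have
$$
\langle x,f(t,x)\rangle\le L\|x\|^2,\qquad \|G(x)^{-1}\|\le1 .
$$
On the ball $\{\|x\|\le r\}$, the quantities $\|f\|$, $\|G\|$ and the Lipschitz constant of $G$ are at most $\Lambda(r)$.

Any other known constant bound on $\|G^{-1}\|$ can be absorbed into the gain.

**Condition 3** (Polynomial growth with unknown constants). For some $C,\ell\ge0$ we have $\|f(t,x)\|\le Cr(1+r)^\ell$. On the ball $\{\|x\|\le r\}$, the quantities $\|G\|$, $\|G^{-1}\|$ and the Lipschitz constant of $G$ are at most $C(1+r)^\ell$.

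Our feedbacks are continuous, vanish at zero and are locally Lipschitz on $\mathbb R^n_*$. The solution is therefore unique until it explodes or reaches zero. Let $\tau$ be the first hitting time of zero. We continue the solution by $x_t=0$ for $t\ge\tau$, and, following [5], set
$$
\mathcal E_q=\int_0^\tau\|u(x_t)\|^q\,dt,\qquad q\ge0 .
$$
In particular, $\mathcal E_0=\tau$.

**Definition 1.** System (1) is *finite-time stable* if, from every initial state, the solution almost surely reaches zero in finite time without exploding, and $\mathbb P(\sup_t\|x_t\|>R)\to0$ as $x_0\to0$ for each $R>0$.

The first controller uses a scalar Brownian motion:
$$
u(x)=\varrho(r)\,\nu(x),\qquad \varrho(r)=k\max\{r,r^\alpha\},\quad 0<\alpha<1. \tag{2}
$$
Here $\nu:\mathbb R^n_*\to\mathbb S^{n-1}$ is a smooth *direction field*. The choice $\nu=\theta$ gives the controller of [5].

The second uses an $n$-dimensional Brownian motion:
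$$
U(x)=r^{3/4}e^{r}S(x),\qquad S=\nu\nu^\top+\gamma(r)(I-\nu\nu^\top), \tag{3}
$$
where $\gamma:(0,\infty)\to(0,1]$ is smooth. Thus $\|U(x)\|=r^{3/4}e^r$.

**Remark 1.** The radial choice fails for unknown $G$. Take $n=2$, $f=0$ and $\nu=\theta$ in (2), and let $G$ be a rotation by $90^\circ$. Then $d\|x_t\|^2=\varrho^2\,dt$, so the state moves outward for every gain.

## 3. Realization of Stabilization and Synchronization

### 3.1 Stabilization

The theorems of this section are proved in Section 5. For $q\ge0$ define
$$
W_q(r)=\int_0^r\!\!\int_s^\infty 2\varrho(t)^{q-2}\exp\Big(\int_s^t\frac{2L\xi}{\varrho(\xi)^2}\,d\xi\Big)dt\,ds . \tag{4}
$$
This is the classical Green function formula for the scalar diffusion $dr_t=Lr_t\,dt+\varrho(r_t)\,dB_t$. For $r>0$, it is finite exactly when $q<1-2L/k^2$.

**Theorem 1.**

(a) *Let $k>\sqrt{2L}$, $0\le q_0<1-2L/k^2$ and $\varepsilon>0$. There is a smooth direction field $\nu$, depending only on $n,L,\Lambda,k,\alpha,q_0,\varepsilon$, with the following property. Every system (1) satisfying Conditions 1 and 2 is finite-time stable under (2), and*
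$$
\mathbb E\,\mathcal E_q\le(1+\varepsilon)\,W_q(\|x_0\|)\qquad\text{for all }x_0\text{ and all }0\le q\le q_0 .
$$

(b) *Let $k>0$, $f=Lx$ and $G=I$. Every progressively measurable control $u_t\,dB_t$ with scalar $B$ and $\|u_t\|=\varrho(\|x_t\|)$ satisfies $\mathbb E\tau\ge W_0(\|x_0\|)$. If $\tau<\infty$ almost surely, then $\mathbb E\,\mathcal E_q\ge W_q(\|x_0\|)$ for all $q\ge0$.*

Thus, among stabilizing controllers of amplitude $\varrho$, the infimum of the worst-case cost is exactly $W_q$. Memory and full knowledge of the plant do not lower it. The threshold $k>\sqrt{2L}$ for a finite mean time is sharp, and so is the range $q<1-2L/k^2$. For $r\ge1$,
$$
W_0(r)=W_0(1)+\frac{2\log r}{k^2-2L},
$$
which has the leading term found in [5] for $G=I$. The restriction $q<2-2\alpha$ of [5] is not needed.

The next theorem dispenses with all numerical information about the plant.

**Theorem 2.** *For each $n$ there is one feedback $U$ of the form (3) under which every system (1) satisfying Conditions 1 and 3 is finite-time stable. No solution leaves the origin after reaching it. For $0\le q<2$,*
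$$
\mathbb E\,\mathcal E_q\le C_q\min\{1,\|x_0\|^{1/2}\},
$$
*where $C_q$ depends on the plant but not on $x_0$. In particular, $\sup_{x_0}\mathbb E\tau<\infty$.*

**Remark 2.** The exponent $q=2$ cannot be included. If $f=0$, $G=I$ and $\mathbb E\,\mathcal E_2<\infty$, then $x_{t\wedge\tau}$ is an $L^2$-bounded martingale. This forces $x_0=\mathbb Ex_\tau=0$.

**Remark 3.** For $n\ge3$, Theorem 2 cannot hold with scalar noise and a feedback $u$ that is locally Lipschitz on $\mathbb R^n_*$. Indeed, take a closed ball that avoids the origin and on which $u\ne0$. In coordinates centered at its center, put
$$
\sigma=\big(-x_2,\ x_1,\ x_1^2+x_2^2-r_0^2,\ 0,\dots,0\big)
$$
with $r_0>0$ small. This field never vanishes. Completing $u$ and $\sigma$ to Lipschitz frames on the ball gives an invertible Lipschitz $G$ with $Gu=\sigma$. Extend $G$ by nearest-point projection onto the ball. Choose a smooth $f$, supported in the ball, that equals $-\frac12(x_1,x_2,0,\dots,0)$ on the circle of radius $r_0$ in the first coordinate plane. Then $r_0(\cos B_t,\sin B_t,0,\dots,0)$ is a solution that never leaves this circle.

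Now suppose that only a part $y\in\mathbb R^n$ of the state is measured and actuated:
$$
dz_t=g(t,z_t,y_t)\,dt,\qquad dy_t=f(t,z_t,y_t)\,dt+G\,U(y_t)\,dB_t . \tag{5}
$$
The dimension of $z$ is arbitrary and unknown.

**Condition 4** (Stable internal dynamics). The matrix $G$ is constant and invertible, and $f,g$ are continuous. For some positive definite $Q$ and some $c,C>0$,
$$
\|f\|\le C(\|z\|+\|y\|),\qquad \langle Qz,g\rangle\le-c\|z\|^2+C\|z\|\,\|y\| .
$$

The coefficients of (5) are continuous, so weak solutions exist up to a possible explosion time [18, Chapter IV].

**Theorem 3.** *Let $U$ be the feedback constructed for Theorem 2, and assume Condition 4. Every weak solution $x_t=(z_t,y_t)$ of (5) is global. For each $p\in(0,1)$ there are constants $c_p,C_p>0$, depending on the plant, such that for all $t\ge0$ and $R>0$,*
$$
\mathbb E\|x_t\|^p\le C_pe^{-c_pt}\|x_0\|^p,\qquad
\mathbb P\Big(\sup_{s\ge0}e^{c_ps}\|x_s\|^p>R\Big)\le\frac{C_p\|x_0\|^p}{R}.
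$$
*In particular, the origin is stable in probability, and $x_t\to0$ exponentially almost surely.*

**Example 1.** Let $\dot x=\mathsf Ax+\mathsf Bv$, $y=\mathsf Cx$ be a minimum-phase system with $n$ inputs, $n$ outputs and $\det(\mathsf{CB})\ne0$. Split the state space as $\ker\mathsf C\oplus\operatorname{im}\mathsf B$. The system becomes
$$
\dot z=A_{11}z+A_{12}y,\qquad \dot y=A_{21}z+A_{22}y+\mathsf{CB}\,v ,
$$
and the minimum-phase property says that $A_{11}$ is Hurwitz. The Lyapunov equation for $A_{11}$ gives Condition 4. Hence the single static law $v\,dt=U(y)\,dB_t$ stabilizes all these systems.

### 3.2 Synchronization

**Example 2.** Let $F$ be a polynomial vector field, such as the Lorenz or Hindmarsh–Rose field, and let $x_t$ be a bounded solution of $\dot x=F(x)$. Consider the response system
$$
dy_t=F(y_t)\,dt+G\,U(y_t-x_t)\,dB_t
$$
with an unknown constant invertible $G$. The error $z=y-x$ has drift $F(x_t+z)-F(x_t)$, which satisfies Conditions 1 and 3. By Theorem 2, exact synchronization occurs in a mean time that is bounded independently of $y_0$. No one-sided Lipschitz condition is required.

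**Example 3.** Take $n$ Lorenz oscillators with positive parameters $\sigma,\rho,\beta$, coupled linearly through their first components by an unknown network. Let a copy of this network track a bounded trajectory. Only the first components are measured, and the noise enters them through an unknown constant invertible matrix.

Let $(e_1,e_2,e_3)$ be the error at a node whose drive state is $(x_1,x_2,x_3)$. The drift of $e_1$ is linear in the errors, and
$$
e_2\dot e_2+e_3\dot e_3=-e_2^2-\beta e_3^2+e_1\big[(\rho-x_3)e_2+x_2e_3\big].
$$
Condition 4 therefore holds with $Q=I$. Theorem 3 gives exponential synchronization of all $3n$ variables.

## 4. Comparison with Deterministic Scheme

Replace the noise by a force $v$, and allow the controller an internal state $w$ of any finite dimension:
$$
\dot x=G\,v(x,w),\qquad \dot w=g(x,w). \tag{6}
$$
The following obstruction is a standard degree argument.

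**Proposition 1.** *If $v$ and $g$ are continuous, no point $(0,w_*)$ is an asymptotically stable equilibrium of (6) for both $G=I$ and $G=\operatorname{diag}(-1,1,\dots,1)$.*

*Proof.* An asymptotically stable equilibrium of a continuous vector field on $\mathbb R^m$ has index $(-1)^m$ (see [19, Section 52] and [20, Chapter 11]). The two fields differ by the sign of one component, so their indices are opposite. ∎

Both plants are covered by each of Theorems 1–3. Noise thus achieves something that no continuous, time-invariant, finite-dimensional deterministic feedback achieves, whatever its gain. This is consistent with [6], where the plant state converges but the full closed loop is not required to have an asymptotically stable equilibrium.

## 5. Analytical Validation

All three theorems rest on the next proposition. It says that a correction which is arbitrarily small in $C^1$ can offset any prescribed multiple of the tangential noise.

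For $\kappa\ge1$, let $\mathcal K_\kappa=\{G:\|G\|\le\kappa,\ \|G^{-1}\|\le\kappa\}$. For a compact set $X$, let $\mathcal G_\kappa(X)$ be the set of $\kappa$-Lipschitz maps $X\to\mathcal K_\kappa$. It is compact in the uniform norm. For $j\in\mathbb Z$ put
$$
D_j=\{2^j\le r\le2^{j+1}\},\qquad X_j=D_{j-1}\cup D_j .
$$

**Proposition 2.** *Let numbers $\kappa_j\ge1$ and continuous functions $K,\delta:(0,\infty)\to(0,\infty)$ be given. There are a smooth direction field $\nu$ and a continuous function $H$ with the following property. For every $G$ as in Condition 1, there is $\Psi\in C^\infty(\mathbb R^n_*)$ such that*
$$
|\Psi|+\|\nabla\Psi\|\le\delta(r),\qquad \|D^2\Psi\|\le H(r)
$$
*everywhere, and*
$$
D^2\Psi[G\nu]+K(r)\|PG\nu\|^2\le\delta(r) \tag{7}
$$
*outside the union of those $X_j$ for which $G|_{X_j}\notin\mathcal G_{\kappa_j}(X_j)$.*

For $n=1$, take $\nu=1$ and $\Psi=0$. We assume $n\ge2$ throughout Section 5.1.

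### 5.1 Construction of the Direction Field

Lemmas 2 and 3 show that one Brownian motion can imitate a slightly nondegenerate noise. Lemma 4 uses this nondegeneracy to lead the angular motion into a suitable trap. Lemmas 5 and 6 transfer the construction to $\mathbb R^n_*$. We begin with the duality that produces all our correctors.

**Lemma 1.** *Let $\mathcal Z$ be a compact metric space. Let $\xi,b,g$ be continuous maps from $\mathcal Z$ to $\mathbb T^d$, the symmetric $d\times d$ matrices and $\mathbb R$, respectively. Call a probability measure $\mu$ on $\mathcal Z$ stationary if*
$$
\int\operatorname{tr}\big(b\,D^2\varphi(\xi)\big)\,d\mu=0\qquad\text{for all }\varphi\in C^\infty(\mathbb T^d).
$$
*If $\int g\,d\mu<0$ for every stationary $\mu$, then some $\chi\in C^\infty(\mathbb T^d)$ satisfies $\operatorname{tr}(b\,D^2\chi(\xi))+g<0$ on $\mathcal Z$.*

*Proof.* Otherwise the affine subspace $\{g+\operatorname{tr}(bD^2\varphi(\xi))\}$ of $C(\mathcal Z)$ misses the open convex cone of negative functions. The Hahn–Banach and Riesz theorems then give a probability measure whose integral is nonnegative on this affine subspace. It annihilates the linear part, so it is stationary. It also satisfies $\int g\,d\mu\ge0$, a contradiction. ∎

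On $\mathbb T^n$ define
$$
h(\zeta)=3^{-n}\prod_{i=1}^n(2+\cos2\pi\zeta_i),\qquad w=n^{-1/2}(h,h^2,\dots,h^n)^\top .
$$
Then $\|w\|\le1$. Moreover, $h$ is nonconstant on every line $\zeta+t\sigma$ with $\sigma\ne0$. Indeed, on that line it is a finite exponential sum in $t$, and the highest frequency $2\pi\sum_i|\sigma_i|$ has a nonzero coefficient.

**Lemma 2.** *For each $\kappa$ there is a continuous function $c_\kappa$ on $[0,\frac14]$, with $0<c_\kappa(\eta)\le\eta$ for $\eta>0$, such that the following holds. Let $G\in\mathcal K_\kappa$, $\nu\in\mathbb S^{n-1}$ and $\eta\in[0,\frac14]$, and put $v(\zeta)=\nu+\eta w(\zeta)$. If $\mu$ is stationary on $\mathbb T^n$ for $b=Gvv^\top G^\top$, then $\int vv^\top d\mu$ belongs to*
$$
\mathcal A(\nu,\eta)=\big\{a=a^\top:\ \|a-\nu\nu^\top\|\le3\eta,\ \ a\ge c_\kappa(\eta)I\big\}.
$$

*Proof.* Put $a=\int vv^\top d\mu$. The bound $\|a-\nu\nu^\top\|\le 3\eta$ is immediate.

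Suppose that $\eta>0$ and $a[y]=0$ for some $y\ne0$. Then $\langle y,v\rangle$, which is a nonconstant polynomial in $h$, vanishes on the support of $\mu$. So $\mu$ is carried by finitely many level sets of $h$. These are disjoint compact sets. Multiplying test functions by cutoffs shows that the restriction of $\mu$ to each of them still satisfies the stationarity identity.

Take a nonzero restriction $\mu'$. On its support, $Gv$ is a constant vector $\sigma\ne0$. Testing with characters shows that the Fourier coefficient $\hat\mu'(m)$ vanishes unless $\langle m,\sigma\rangle=0$. Hence $\mu'$ is invariant under translations along $\sigma$. Then $h$ is constant on a line, which is impossible. Thus $a$ is positive definite.

For $t>0$, the admissible quadruples $(G,\nu,\eta,\mu)$ with $\eta\ge t$ form a compact set, with the weak topology on measures. The least eigenvalue of $a$ has a positive infimum $\underline c(t)$ on this set, and $\underline c$ is nondecreasing. Take $c_\kappa(\eta)=\int_0^\eta\min\{1,\underline c(t)\}\,dt$. ∎

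**Definition 2.** Fix $\kappa$ and a compact set $X\subset\mathbb R^n_*$. A pair of smooth maps $\nu:\mathbb R^n_*\to\mathbb S^{n-1}$ and $\eta:\mathbb R^n_*\to[0,\frac14]$ is *$(\varepsilon,\delta,C)$-aligning on $X$* if each $G\in\mathcal G_\kappa(X)$ admits $\psi\in C^\infty(\mathbb R^n_*)$ such that, on $X$,
$$
|\psi|+\|\nabla\psi\|\le\varepsilon,\qquad \|D^2\psi\|\le C,
$$
$$
\operatorname{tr}\big[GaG^\top(D^2\psi+P)\big]\le\delta\qquad\text{for all }a\in\mathcal A(\nu(x),\eta(x)). \tag{8}
$$
A field $\nu$ is called aligning if the pair $(\nu,0)$ is. In that case (8) reads $(D^2\psi+P)[G\nu]\le\delta$, and the property persists when $\kappa$ is decreased.

**Lemma 3.** *Given $\kappa,\delta,C$, there is $C'$ with the following property. If $(\nu,\eta)$ is $(\varepsilon,\delta,C)$-aligning on $X$, then for all large $N$ the field*
$$
\nu'=v/\|v\|,\qquad v(x)=\nu(x)+\eta(x)\,w(Nx),
$$
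*is $(2\varepsilon,6\delta,C')$-aligning on $X$. It makes an angle of less than $15^\circ$ with $\nu$, and it equals $\nu$ where $\eta=0$.*

*Proof.* Let $\mathcal D$ be the set of quadruples $(G,\nu,\eta,Q)$ with $G\in\mathcal K_\kappa$, $\nu\in\mathbb S^{n-1}$, $\eta\in[0,\frac14]$ and $Q$ symmetric, such that
$$
\|Q\|\le\kappa^2(C+1),\qquad \operatorname{tr}(Qa)\le\delta\ \text{ for all }a\in\mathcal A(\nu,\eta).
$$
We first check that $\mathcal D$ is closed. For $\eta>0$, the matrix $\nu\nu^\top+2\eta I$ satisfies both constraints of the convex set $\mathcal A(\nu,\eta)$ strictly. Hence the matrices satisfying them strictly are dense in that set, and each remains admissible for nearby parameters. For $\eta=0$, the only element $\nu\nu^\top$ is the limit of $\nu_i\nu_i^\top+2\eta_iI$ whenever $(\nu_i,\eta_i)\to(\nu,0)$. In both cases the inequality passes to limits, so $\mathcal D$ is compact.

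By Lemmas 1 and 2, each element of $\mathcal D$ admits $\chi\in C^\infty(\mathbb T^n)$ with
$$
D^2\chi(\zeta)\big[G(\nu+\eta w(\zeta))\big]+Q[\nu+\eta w(\zeta)]<2\delta\qquad\text{for all }\zeta .
$$
This is an open condition on the quadruple. So finitely many functions $\chi_i$ suffice, with $\chi_i$ valid on a member $\mathcal D_i$ of an open cover of $\mathcal D$. Put $C'=C+1+\max_i\|D^2\chi_i\|_\infty$.

Fix $G_0\in\mathcal G_\kappa(X)$ and its function $\psi$. The map
$$
x\mapsto\big(G_0,\ \nu,\ \eta,\ G_0^\top(D^2\psi+P)G_0\big)(x)
$$
is continuous from $X$ to $\mathcal D$. Choose a smooth partition of unity $\pi_i$ on $X$ subordinate to the preimages of the $\mathcal D_i$, and put
$$
\psi'=\psi+N^{-2}\sum_i\pi_i(x)\chi_i(Nx).
$$
Then $\psi'-\psi=O(1/N)$ in $C^1$, and
$$
D^2\psi'=D^2\psi+\sum_i\pi_i\,D^2\chi_i(Nx)+O(1/N).
$$
For large $N$ we obtain $\|D^2\psi'\|\le C'$ and $(D^2\psi'+P)[G_0v]\le\frac52\delta$.

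By the Hessian bound, $(D^2\psi'+P)[Gv]\le3\delta$ for all $G$ in a uniform neighborhood of $G_0$ that does not depend on $N$. Finitely many such neighborhoods cover $\mathcal G_\kappa(X)$, so one lower bound on $N$ serves all $G$. Finally, $\|v\|^2>\frac12$ and $\arcsin\frac14<15^\circ$. ∎

Fix a unit vector $\nu_*$, and let $\Sigma_\phi$ be the set of unit vectors within angle $\phi<180^\circ$ of it. Stereographic projection from $-\nu_*$ maps $\Sigma_\phi$ onto a ball. Fields with values in $\Sigma_\phi$ can therefore be smoothly interpolated within $\Sigma_\phi$.

**Lemma 4.** *Fix $\kappa$, let $d=n-1$, and let $\mathcal M$ be a compact set of $d\times n$ matrices of rank $d$. There are smooth maps $\nu:\mathbb T^d\to\Sigma_{120^\circ}$ and $\eta:\mathbb T^d\to[0,\frac14]$ such that, for each $M\in\mathcal M$ and $\delta>0$, some $\chi\in C^\infty(\mathbb T^d)$ satisfies*
$$
\operatorname{tr}\big[MaM^\top(D^2\chi(\xi)+I)\big]<\delta\qquad\text{for all }\xi\in\mathbb T^d,\ a\in\mathcal A(\nu(\xi),\eta(\xi)).
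$$

*Proof.* **I: The traps.** For $M_0\in\mathcal M$, choose a unit vector $v_0\in\ker M_0$ with $\langle v_0,\nu_*\rangle\ge0$. Choose a right inverse $J$ of $M_0$, and put $\lambda=1/(6\|J\|)$. For $M$ in a neighborhood of $M_0$ we have
$$
M(v_0+\lambda Jz)=\lambda MJ(z-z_M),\qquad \|MJ-I\|<\tfrac1{10},\qquad \|z_M\|<\tfrac1{10},
$$
where $z_M=-(\lambda MJ)^{-1}Mv_0$. Cover $\mathcal M$ by finitely many such neighborhoods, with data $(v_i,J_i,\lambda_i)$.

Choose disjoint embedded balls in $\mathbb T^d$ with centers $\xi_i$ and a common radius $4r_0$. For $\|\xi-\xi_i\|\le3r_0$, the direction of
$$
v_i+\lambda_iJ_i(\xi-\xi_i)/r_0
$$
lies in $\Sigma_{120^\circ}$. Let $\nu$ equal this direction for $\|\xi-\xi_i\|\le\frac52r_0$, and interpolate it to $\nu_*$ outside. Put $\eta=\eta_0\vartheta$, where $\vartheta:\mathbb T^d\to[0,1]$ is smooth and vanishes exactly on the closed balls $\{\|\xi-\xi_i\|\le r_0\}$. The constant $\eta_0\in(0,\frac14]$ is chosen next.

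Given $M$, take an index $i$ whose neighborhood contains it. Put
$$
y=\xi-\xi_i-r_0z_M,\qquad \rho=\|y\|,\qquad b=MaM^\top,\qquad b_\rho=b[y/\rho].
$$
For $0<\rho\le2r_0$, the vector $M\nu$ is a positive multiple of $MJ_iy$. Hence $\langle M\nu,y/\rho\rangle^2\ge0.99\|M\nu\|^2$, and $\|M\nu\|\asymp\rho$ uniformly in $M$. For $\rho\le r_0/2$ we have $\eta=0$, so $b=M\nu\nu^\top M^\top$. For $r_0/2\le\rho\le2r_0$, the matrix $b$ differs from $M\nu\nu^\top M^\top$ by $O(\eta_0)$. A sufficiently small $\eta_0$, independent of $M$, therefore gives
$$
b_\rho\ge\tfrac34\operatorname{tr}b,\qquad \operatorname{tr}b\le C\rho^2\qquad(0<\rho\le2r_0). \tag{9}
$$

Let $\mu$ be stationary for $b$ on the compact set $\{(\xi,a):a\in\mathcal A(\nu(\xi),\eta(\xi))\}$. Let $\bar\mu$ be the projection of $(\operatorname{tr}b)\mu$ to $\mathbb T^d$, and let $\Xi$ be its support. By Lemma 1 with $g=\operatorname{tr}b-\delta$, it suffices to show that $\bar\mu=0$.

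**II: There is no mass in the matching trap.** A function $\varphi$ of $\rho$ satisfies
$$
\operatorname{tr}(bD^2\varphi)=\varphi''b_\rho+\varphi'\,(\operatorname{tr}b-b_\rho)/\rho . \tag{10}
$$
Let $\beta$ be smooth and nonincreasing, positive on $[0,2r_0)$ and zero afterwards. For small $t>0$, take $\varphi'=\omega(\rho/t)\beta(\rho)\rho^{-1/2}$. Extended by a constant, $\varphi$ is smooth on $\mathbb T^d$. By (9) and (10),
$$
\operatorname{tr}(bD^2\varphi)\le-\tfrac18\,\omega(\rho/t)\beta(\rho)\rho^{-3/2}\operatorname{tr}b+Ct^{1/2}.
$$
Integrate against $\mu$ and let $t\to0$. It follows that $\Xi$ misses $\{0<\rho<2r_0\}$.

**III: There is no mass elsewhere.** If $d=1$, stationarity says that $\bar\mu''=0$ in the sense of distributions. Then $\bar\mu$ is a multiple of Lebesgue measure, and Step II shows that it is zero.

Let $d\ge2$. The open set $O=\{\eta>0\}$ is connected, and by Step II it is not contained in $\Xi$. Suppose that it meets $\Xi$. Then it contains a boundary point $\xi'$ of $\Xi$. Choose $\xi''\notin\Xi$ so close to $\xi'$ that the closed ball about $\xi''$ of radius $R=2\|\xi'-\xi''\|$ is embedded and lies in $O$. On this ball, $b$ is uniformly positive definite.

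Now measure $\rho$ from $\xi''$, and choose $t$ such that $\Xi$ misses $\{\rho\le2t\}$. Take $\varphi'=\omega(\rho/t)\beta(\rho)\rho^{-m}$, with $\beta$ as before but with $R$ in place of $2r_0$. For large $m$, formula (10) is strictly negative on $\{2t\le\rho<R\}$. Elsewhere, $\operatorname{tr}(bD^2\varphi)$ vanishes $\mu$-almost everywhere. Stationarity then implies that $\Xi$ misses $\{\rho<R\}$, which contradicts $\xi'\in\Xi$.

Thus $\Xi$ lies in the disjoint closed balls on which $\eta=0$. A test function that equals $\|\xi-\xi_i\|^2$ near the $i$th ball, for every $i$, gives $\int\operatorname{tr}b\,d\mu=0$. ∎

Call a compact set $X$ *alignable within $\Sigma_\phi$* if for all $\kappa,\delta$ there is $C$ such that, for every $\varepsilon>0$, some field with values in $\Sigma_\phi$ is $(\varepsilon,\delta,C)$-aligning on $X$. The independence of $C$ from $\varepsilon$ is what makes gluing possible.

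**Lemma 5.** *Each half-shell $X=D_j\cap\{\pm x_n\ge0\}$ is alignable within $\Sigma_{135^\circ}$.*

*Proof.* Let $\Phi:\mathbb R^n_*\to\mathbb R^{n-1}$ be smooth and equal to $(x_1,\dots,x_{n-1})/(r\pm x_n)$ near $X$. On $X$, the kernel of $D\Phi(x)$ is $\mathbb Rx$. Hence $P\le K\,D\Phi^\top D\Phi$ there, for some constant $K$.

Apply Lemma 4 to $\mathcal M=\{D\Phi(x)G:x\in X,\ G\in\mathcal K_\kappa\}$ with tolerance $\delta/K$, and multiply its inequality by $K$. By compactness, there are a finite open cover $\{\mathcal M_i\}$ of $\mathcal M$ and functions $\chi_i$ such that
$$
\operatorname{tr}\big[MaM^\top(D^2\chi_i(\xi)+KI)\big]<\delta
$$
for all $M\in\mathcal M_i$ and all admissible $(\xi,a)$.

Given $G_0\in\mathcal G_\kappa(X)$, choose a smooth partition of unity $\pi_i$ subordinate to the sets $\{x:D\Phi(x)G_0(x)\in\mathcal M_i\}$. Put $\psi=N^{-2}\sum_i\pi_i\,\chi_i(N\Phi)$. Then $\psi=O(1/N)$ in $C^1$, and
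$$
D^2\psi=\sum_i\pi_i\,D\Phi^\top D^2\chi_i(N\Phi)\,D\Phi+O(1/N).
$$
As in Lemma 3, compactness of $\mathcal G_\kappa(X)$ shows that the pair $(\nu(N\Phi),\eta(N\Phi))$ is $(\varepsilon,2\delta,C)$-aligning for large $N$. Here $C=1+\max_X\|D\Phi\|^2\max_i\|D^2\chi_i\|_\infty$ does not depend on $\varepsilon$. Since $\varepsilon$ and $\delta$ are arbitrary, Lemma 3 finishes the proof. ∎

**Lemma 6.** *Let $s(x)$ be $x_n$ or $r-2^j$. Let $X\subset\mathbb R^n_*$ be compact, and put $X^\pm=X\cap\{\pm s\ge0\}$. Given $\kappa,\delta,C$ there is $C'$, and given in addition $\varepsilon,t_0>0$ there is $\varepsilon_0>0$, such that the following holds.*

*Suppose that $\nu^\pm$ are $(\varepsilon_0,\delta,C)$-aligning on $X^\pm$, with values in $\Sigma_\phi$ for some $\phi\le150^\circ$. Then some field with values in $\Sigma_{\phi+15^\circ}$ is $(\varepsilon,18\delta,C')$-aligning on $X$ and equals $\nu^\pm$ on $\{\pm s\ge t_0\}$.*

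*Proof.* Choose $\eta_1\in(0,\frac14]$ with $3n\kappa^2(C+1)\eta_1\le\delta$, and put $K=2n\kappa^4(C+1)/c_\kappa(\eta_1)$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$.

For $0<t<\min\{1,t_0/3\}$, let $\nu$ interpolate within $\Sigma_\phi$ between $\nu^-$ on $\{s\le-t\}$ and $\nu^+$ on $\{s\ge t\}$. Put $\eta=\eta_1\beta(s/t)$. Given $G$ and its functions $\psi^\pm$, define
$$
\psi=\omega(s/t)\psi^++\omega(-s/t)\psi^-+\varphi(s),
$$
where $\varphi''(s)=-K\beta(s/t)$ and $\varphi(0)=\varphi'(0)=0$. Since $|\varphi'|\le3Kt$, we have on $X$
$$
D^2\psi=\omega(s/t)D^2\psi^++\omega(-s/t)D^2\psi^--K\beta(s/t)\nabla s\nabla s^\top+E,
$$
$$
\|E\|+|\psi|+\|\nabla\psi\|\le C_X\,(Kt+\varepsilon_0t^{-2}).
$$
Choose first $t$ and then $\varepsilon_0$ so that the last bound is at most $\min\{1,\varepsilon/2,\delta/(2n\kappa^2)\}$. Since $\operatorname{tr}(GaG^\top)\le2n\kappa^2$, the term $E$ contributes at most $\delta$ to (8). We estimate the other terms in two regions.

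Where $|s|\le2t$, we have $a\ge c_\kappa(\eta_1)I$ and $\|\nabla s\|=1$. The term containing $K$ therefore contributes at most $-2n\kappa^2(C+1)$. The remaining terms, including $P$, contribute at most $2n\kappa^2(C+1)$.

Where $\pm s\ge2t$, the term containing $K$ contributes a nonpositive amount. Here $\nu=\nu^\pm$ and $\|a-\nu\nu^\top\|\le3\eta_1$, so the remaining terms contribute at most $2\delta$.

Hence $(\nu,\eta)$ is $(\varepsilon/2,3\delta,C+K+1)$-aligning on $X$. Apply Lemma 3. ∎

*Proof of Proposition 2.* By Lemmas 5 and 6, each shell $D_j$ is alignable within $\Sigma_{150^\circ}$. Let positive numbers $\delta_j$ be given. We make the following choices in order.

1. For each $D_j$, take the Hessian constant supplied by alignability for the parameters $\max\{\kappa_j,\kappa_{j+1}\}$ and $\min\{\delta_j,\delta_{j+1}\}/18$.
2. Apply Lemma 6 on $X_j$ with $s=r-2^j$, $\kappa=\kappa_j$, $\delta=\delta_j/18$, $\varepsilon=\delta_j$, $t_0=2^{j-3}$, and the larger of the Hessian constants of $D_{j-1}$ and $D_j$. This gives numbers $C_j'$ and $\varepsilon_{0,j}$.
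3. Choose the field for $D_j$ with $C^1$ tolerance $\min\{\varepsilon_{0,j},\varepsilon_{0,j+1}\}$.

Lemma 6 now gives a field $\nu^{(j)}$ that is $(\delta_j,\delta_j,C_j')$-aligning on $X_j$. The open shells $A_j=\{\frac23\,2^j<r<\frac32\,2^j\}\subset X_j$ cover $\mathbb R^n_*$, and only consecutive ones meet. On $A_j\cap A_{j+1}$, both $\nu^{(j)}$ and $\nu^{(j+1)}$ equal the field chosen for $D_j$. So setting $\nu=\nu^{(j)}$ on $A_j$ defines a smooth direction field.

Let $\pi_j$ be a fixed smooth partition of unity subordinate to $\{A_j\}$, and let $K_j=\max_{X_j}K(r)$. If $G|_{X_j}\in\mathcal G_{\kappa_j}(X_j)$, let $\psi_j$ be its function from Definition 2. Otherwise let $\psi_j=0$. Put $\Psi=\sum_jK_j\pi_j\psi_j$. Outside the exceptional shells,
$$
D^2\Psi[G\nu]\le-K(r)\|PG\nu\|^2+\sum_jK_j\delta_j\Big[\pi_j+\kappa_j^2\big(2\|\nabla\pi_j\|+\|D^2\pi_j\|\big)\Big].
$$
At most two terms of the sum are nonzero at any point. The $\delta_j$ can therefore be chosen at the outset, independently of $G$, so that (7) and the $C^1$ bound hold. The constants $C'_j$ give a locally uniform bound on $D^2\Psi$ that is independent of $G$. Let $H$ be a continuous majorant of this bound. ∎

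### 5.2 Estimation of Control Time and Energy

We use a standard Lyapunov argument.

**Lemma 7.** *Assume Condition 1, and let the feedback be as in Section 2. Suppose that $V\in C^2(\mathbb R^n_*)$ is positive, tends to $0$ at the origin and to $\infty$ at infinity, and satisfies $\mathscr LV\le-c<0$. Then (1) is finite-time stable. If, in addition, a nonnegative $\tilde V\in C^2(\mathbb R^n_*)$ satisfies $\mathscr L\tilde V\le-\|u\|^q$, then $\mathbb E\,\mathcal E_q\le\tilde V(x_0)$ for $x_0\neq0$.*

*Proof.* Let $\tau_m$ be the exit time from $\{1/m<r<m\}$, and let $\tau_\infty=\lim_m\tau_m$. Itô's formula and the maximal inequality for supermartingales give
$$
\mathbb E\tau_\infty\le\frac{V(x_0)}c,\qquad
\mathbb P\Big(\sup_{t<\tau_\infty}\|x_t\|>R\Big)\le\frac{V(x_0)}{\inf_{r\ge R}V}.
$$
Letting $R\to\infty$ shows that the path is bounded. Hence $\|x_{\tau_m}\|=1/m$ for large $m$, and $V(x_{\tau_m})\to0$ almost surely. The same maximal inequality, applied conditionally from time $\tau_m$, shows that $x_t\to0$ as $t\uparrow\tau_\infty$. So $\tau=\tau_\infty$, and the displayed bounds give finite-time stability. The last assertion follows from Itô's formula at $t\wedge\tau_m$ and monotone convergence. ∎

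*Proof of Theorem 1.* **I: The upper bound.** For $0\le q\le q_0$, differentiating (4) gives
$$
LrW_q'+\tfrac12\varrho^2W_q''=-\varrho^q,\qquad W_q'>0,\qquad W_q''<0 .
$$
Also $W_q(0+)=0$ and $W_q(\infty)=\infty$, and the functions $W_q,W_q',W_q''$ are jointly continuous in $(q,r)$.

Choose $\varepsilon'\in(0,1)$ with $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$. Apply Proposition 2 with $\kappa_j=\Lambda(2^{j+1})$ and
$$
K=\max_{0\le q\le q_0}\Big(\frac{W_q'}r-W_q''\Big),\qquad
\delta=\varepsilon'\min_{0\le q\le q_0}\min\Big\{W_q,\ \frac{\varrho^q}{\Lambda+\varrho^2/2}\Big\}.
$$
Under Condition 2 there are no exceptional shells. Put $\sigma=G\nu$, so that $\|\sigma\|\ge1$, and put $V_q=W_q(r)+\Psi$. Then $|V_q-W_q|\le\varepsilon'W_q$. By (7),
$$
\begin{aligned}
\mathscr LV_q&=W_q'\langle\theta,f\rangle+\langle\nabla\Psi,f\rangle
+\frac{\varrho^2}2\Big[W_q''\|\sigma\|^2+\Big(\frac{W_q'}r-W_q''\Big)\|P\sigma\|^2+D^2\Psi[\sigma]\Big]\\
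&\le LrW_q'+\tfrac12\varrho^2W_q''+\delta\,\big(\Lambda+\tfrac12\varrho^2\big)\\
&\le-(1-\varepsilon')\varrho^q .
\end{aligned}
$$
Lemma 7, with $V=V_0$ and $\tilde V=V_q/(1-\varepsilon')$, proves (a).

**II: The lower bound.** We may assume that $\tau<\infty$ almost surely, since otherwise $\mathbb E\tau=\infty$. Let $F$ be continuous with compact support in $(0,\infty)$ and $0\le F\le\varrho^q$. Define $W$ by (4), with $F\varrho^{-2}$ in place of $\varrho^{q-2}$. Then $W$ is bounded, nondecreasing and concave, and $W(0)=0$. Before $\tau$, the drift of $W(\|x_t\|)$ is
$$
LrW'+\tfrac12W''\langle\theta,u_t\rangle^2+\frac{W'}{2r}\|Pu_t\|^2\ \ge\ LrW'+\tfrac12\varrho^2W''=-F .
$$
By localization, $W(\|x_0\|)\le\mathbb EW(\|x_{t\wedge\tau}\|)+\mathbb E\,\mathcal E_q$. Let $t\to\infty$, and then let $F\uparrow\varrho^q$. ∎

### 5.3 The Universal Controller

Put $\kappa_j=2^{j^2}$, and let $\bar\kappa(r)$ be a continuous function that is at least $\kappa_j$ on each $X_j$. Apply Proposition 2 with
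$$
K(r)=\frac2r,\qquad \delta(r)=\frac{\min\{r,1\}}{100\,\bar\kappa(r)^2(1+r)^2}.
$$
Choose a smooth $\gamma:(0,\infty)\to(0,1]$ with $n\gamma^2\bar\kappa^2(H+1/r)\le\delta$. This defines the feedback (3), and the construction involves only $n$. In what follows, $a=GS^2G^\top$, which is positive definite on $\mathbb R^n_*$.

**Lemma 8.** *Let $G$ be as in Conditions 1 and 3. There are $Y\in C^\infty(\mathbb R^n_*)$ and $c>0$ such that $Y\asymp r$, $0<\|\nabla Y\|\le2$, and*
$$
\operatorname{tr}(aD^2Y)-\frac\lambda r\,a[\nabla Y]\le-\frac{c\min\{\lambda,1\}}{r\,\|G^{-1}\|^2}\qquad\text{for all }\lambda\ge0 . \tag{11}
$$
*Set $Y(0)=0$. If $dy_t=b_t\,dt+G(y_t)U(y_t)\,dB_t$ with $b_t$ continuous and adapted, then Itô's formula holds for $Y(y_t)$, with all integrands set to zero on $\{y_t=0\}$.*

*Proof.* By polynomial growth, only finitely many shells are exceptional in Proposition 2. They lie in a compact annulus $X_G$. Put $R=r+\Psi$, $\sigma=G\nu$ and $\Gamma=a[\nabla R]$. Then $|R-r|\le r/100$ and $\|\nabla R-\theta\|\le1/100$. In particular, $\Gamma>0$.

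Outside $X_G$, inequality (7), the identity $D^2r=P/r$ and the choice of $\gamma$ give
$$
\operatorname{tr}(aD^2R)\le2\delta-\|P\sigma\|^2/r .
$$
Also $\Gamma\ge\langle\nabla R,\sigma\rangle^2\ge\frac12\langle\theta,\sigma\rangle^2-\delta^2\|\sigma\|^2$, so $\Gamma+\|P\sigma\|^2\ge\frac14\|\sigma\|^2$. Note that $(1+R)^{-2}\le1/r$, and that $\|\sigma\|\ge1/\bar\kappa$ outside $X_G$. There we therefore have, for $(1+R)^{-2}\le\lambda\le1/r$,
$$
\operatorname{tr}(aD^2R)-\lambda\Gamma\le2\delta-\tfrac14\lambda\|\sigma\|^2\le-\tfrac18\lambda\|\sigma\|^2 .
$$

Let $m(s)=(1+s)^{-2}+m_1(s)$, where $m_1\ge0$ is smooth with compact support in $(0,\infty)$. Put $T=\operatorname{tr}(aD^2R)-m(R)\Gamma$. The two endpoint values of $\lambda$ show that, outside $X_G$,
$$
T\le0,\qquad T-\Gamma/r\le-\|\sigma\|^2/(8r). \tag{12}
$$
On $X_G$, the function $\Gamma$ has a positive minimum. Taking $m_1$ large on $R(X_G)$ makes (12) hold everywhere.

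Define $Y=\varphi(R)$, where $\varphi(0)=0$ and $\varphi'(s)=\exp(-\int_0^sm)$. Since $m$ is integrable, $c_0\le\varphi'\le1$ for some $c_0>0$. Moreover,
$$
\operatorname{tr}(aD^2Y)=\varphi'(R)\,T,\qquad a[\nabla Y]=\varphi'(R)^2\,\Gamma .
$$
So (12) gives (11) for $\lambda=0$ and $\lambda=1$, with $c=c_0^2/8$. Linear interpolation covers $0<\lambda<1$, and monotonicity covers $\lambda>1$.

For the last claim, put $\varphi_\varepsilon(s)=\int_0^s\omega(\xi/\varepsilon)\,d\xi$, and apply Itô's formula to the smooth function $\varphi_\varepsilon(Y)$. The term containing $\varphi_\varepsilon''$ is supported where $\|y\|\asymp\varepsilon$, and there $\|U\|^2=O(\varepsilon^{3/2})$. Its integrand is therefore $O(\varepsilon^{1/2})$. As $\varepsilon\to0$, the first-order drift and the stochastic integral converge by dominated convergence, after localization. The term containing $\operatorname{tr}(aD^2Y)\le0$ converges monotonically, and its limit is finite because all the other terms converge. ∎

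*Proof of Theorem 2.* For $i\in\{0,1\}$, define $\Theta_i$ by
$$
\Theta_i(0)=0,\qquad \Theta_i'(s)=\exp\Big(-\int_1^sm\Big),\qquad m(s)=\frac1{2s}+\frac i{1+s}+m_1(s),
$$
with a new smooth $m_1\ge0$ of compact support in $(0,\infty)$. Then $\Theta_i'(s)\asymp s^{-1/2}(1+s)^{-i}$. The functions $V_i=\Theta_i(Y)$ satisfy $V_0\asymp r^{1/2}$ and $V_1\asymp\min\{1,r^{1/2}\}$. Furthermore,
$$
\frac{\mathscr LV_i}{\Theta_i'(Y)}=\langle\nabla Y,f\rangle+\tfrac12r^{3/2}e^{2r}\big\{\operatorname{tr}(aD^2Y)-m(Y)\,a[\nabla Y]\big\}. \tag{13}
$$

Since $m(Y)\ge1/(2Y)$, inequality (11) and Condition 3 bound (13) by
$$
Cr(1+r)^\ell-2c\,r^{1/2}e^{2r}(1+r)^{-2\ell},
$$
with constants independent of $m_1$. Outside a compact annulus, this is at most $-c\,r^{1/2}e^{2r}(1+r)^{-2\ell}$. On that annulus, $a[\nabla Y]$ has a positive minimum, so a large $m_1$ gives the same bound for (13). Consequently,
$$
\mathscr LV_i\le-c\,e^{2r}(1+r)^{-2\ell-1}\le-c_q\|U\|^q\qquad(0\le q<2).
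$$
Lemma 7, with $V=V_0$ and $\tilde V=V_1/c_q$, gives finite-time stability and the estimate.

Finally, by Lemma 8, the drift of $Y(x_t)$ is at most $CY(x_t)$ while the solution stays in a given bounded set. So $e^{-Ct}Y(x_t)$, stopped on leaving that set, is a nonnegative supermartingale. It cannot leave zero. ∎

*Proof of Theorem 3.* Write $r=\|y\|$, take $Y$ from Lemma 8, and put
$$
Z=\langle Qz,z\rangle^{1/2}+\beta Y(y),\qquad \beta>0 .
$$
Then $Z\asymp\|x\|$. The first summand is absolutely continuous in time, with derivative at most $-c\|z\|+Cr$ almost everywhere. Fix $\beta$ small. By Lemma 8 and Condition 4, $Z_t$ is an Itô process with drift at most
$$
-c_1\|z\|+C_1r+\tfrac\beta2\|U\|^2\operatorname{tr}(aD^2Y)
$$
and with quadratic variation rate $\beta^2\|U\|^2a[\nabla Y]$. Since $\operatorname{tr}(aD^2Y)\le0$, the process $e^{-Ct}Z_t$ is a nonnegative local supermartingale for some $C$. Hence there is no explosion, and $Z=0$ is absorbing.

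Define $\Theta$ as in the preceding proof, now with $m(s)=(1-p)/s+m_1(s)$. Then $\Theta(s)\asymp s\Theta'(s)\asymp s^p$. While $Z>0$, the drift of $\Theta(Z_t)$ is at most $\Theta'(Z)\Delta$, where
$$
\Delta=-c_1\|z\|+C_1r+\tfrac\beta2\|U\|^2\big\{\operatorname{tr}(aD^2Y)-\beta\,m(Z)\,a[\nabla Y]\big\}.
$$
We distinguish two cases.

If $C_1r\le c_1\|z\|/2$, we use that the braces are nonpositive. This gives $\Delta\le-c_1\|z\|/2\le-cZ$.

Otherwise $r>0$ and $Z\asymp r$. Then (11) gives $\Delta\le C_1r-c\,r^{1/2}e^{2r}$, with $c$ independent of $m_1$. This is at most $-r$ unless $r$ lies in a fixed compact subinterval of $(0,\infty)$. For such $r$, the value of $Z$ lies in a compact subinterval of $(0,\infty)$, and $a[\nabla Y]$ is bounded below. A large $m_1$ gives $\Delta\le-r$ there too.

In both cases $\Delta\le-cZ$. Therefore $e^{c_pt}\Theta(Z_t)$ is a nonnegative supermartingale for some $c_p>0$, by localization away from zero and Fatou's lemma. Taking expectations gives the first estimate, and the maximal inequality gives the second. ∎

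## 6. Concluding Remarks

A fixed spatial pattern of Itô noise can do the work of an adaptive search for unknown control directions. Under known bounds, it approaches the optimal worst-case time and energy for its amplitude. Without numerical bounds, a single pattern stabilizes all fully actuated plants of polynomial growth and all minimum-phase linear plants of relative degree one with a given number of inputs and outputs.

The results have limitations. The oscillation scales come from compactness arguments, and we give no estimates for them or for the plant-dependent constants in Theorems 2 and 3. The proofs assume exact, continuous observation and the Itô interpretation of the noise, so they do not cover sampling, delay or measurement error. The input matrix must be square, invertible and independent of time.

Two questions follow naturally. One is how finely the direction field must oscillate to achieve a given $\varepsilon$ in Theorem 1. The other is whether a single memoryless noise feedback of the full state can stabilize every controllable linear system of given dimensions.

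## References

[1] L. Arnold, H. Crauel, V. Wihstutz, Stabilization of linear systems by noise, *SIAM J. Control Optim.* 21 (1983) 451–461.

[2] X. Mao, Stochastic stabilization and destabilization, *Systems Control Lett.* 23 (1994) 279–290.

[3] J. A. D. Appleby, X. Mao, A. Rodkina, Stabilization and destabilization of nonlinear differential equations by noise, *IEEE Trans. Automat. Control* 53 (2008) 683–691.

[4] Y.-Z. Sun, S.-Y. Leng, Y.-C. Lai, C. Grebogi, W. Lin, Closed-loop control of complex networks: A trade-off between time and energy, *Phys. Rev. Lett.* 119 (2017) 198301.

[5] X. Peng, S. Zhou, Finite-time stochastic control for complex dynamical systems: The estimate for control time and energy consumption, arXiv:2307.07939.

[6] R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, *Systems Control Lett.* 3 (1983) 243–246.

[7] C. I. Byrnes, J. C. Willems, Adaptive stabilization of multivariable linear systems, *Proc. 23rd IEEE Conf. Decision and Control*, 1984.

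[8] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, *Systems Control Lett.* 6 (1985) 87–91.

[9] T. Berger, A. Ilchmann, E. P. Ryan, Funnel control – a survey, arXiv:2310.03449.

[10] T. Berger, A. Ilchmann, E. P. Ryan, Funnel control of nonlinear systems, arXiv:2007.10123.

[11] A. Scheinker, M. Krstić, Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions, *IEEE Trans. Automat. Control* 58 (2013) 1107–1122.

[12] Y. Nishimura, Stabilization by artificial Wiener processes, *IEEE Trans. Automat. Control* 61 (2016) 3574–3579.

[13] K. Elamvazhuthi, Noise-induced navigation in non-convex domains and compact manifolds, arXiv:2610.10949.

[14] W. R. Ashby, *Design for a Brain*, Chapman & Hall, 1952.

[15] P. Chvykov et al., Low rattling: A predictive principle for self-organization in active collectives, *Science* 371 (2021) 90–95.

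[16] A. Bensoussan, J.-L. Lions, G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, 1978.

[17] W. H. Fleming, D. Vermes, Convex duality approach to the optimal control of diffusions, *SIAM J. Control Optim.* 27 (1989) 1136–1155.

[18] N. Ikeda, S. Watanabe, *Stochastic Differential Equations and Diffusion Processes*, 2nd ed., North-Holland, 1989.

[19] M. A. Krasnosel'skii, P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*, Springer, 1984.

[20] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.
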